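# A short proof of the primal convergence bounds for dual gradient projection in fixed-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patrinos, Guiggiani, and Bemporad (2015) bounded the infeasibility and suboptimality of the averaged primal iterates of a dual gradient projection (DGP) method subject to bounded errors. Their setting is a smooth, strongly convex cost with linear inequality constraints, and the multipliers are clipped to a box containing an optimal one. This note proves the same bounds, under the same assumptions and with smaller error terms, from one identity and three one-line estimates. The proof uses neither the dual function nor an inexact oracle. The known rules for the number of iterations and of fractional bits follow as corollaries.

*Keywords:* Convex optimization; Fixed-point arithmetic; Predictive control

## 1. Introduction

An embedded model predictive controller must solve a Quadratic Program (QP) in a prescribed time, often on hardware that rounds every product. Certifying such a controller requires bounds on the cost and the constraint violation that remain valid when the rounding errors do not vanish.

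Patrinos, Guiggiani, and Bemporad (2015), hereafter PGB, obtained such bounds for DGP in their Theorems 10 and 11. They start from a result of Devolder, Glineur, and Nesterov (2014, Section 3.2), by which approximate minimization of the Lagrangian provides an inexact oracle for the smooth dual function. They extend both oracle inequalities to an additive gradient error (Proposition 8), analyze gradient projection with that oracle (Lemmas 2 and 3), and convert the outcome into a primal estimate (Lemma 9). Inexact oracles also underlie the analysis of Necoara and Nedelcu (2013), and that of Zhang and Zavlanos (2018) for a fixed-point augmented Lagrangian method.

Direct arguments are known in neighboring settings. The closest is due to Yu and Neely (2018, Lemma 4), who bound the cost for exact, unclipped DGP without the dual function. They note in a footnote that inexact primal updates would add an error term. Their feasibility bound needs a separate argument, which relies on the projection never decreasing a multiplier, and clipping destroys this property. Lu and Yang (2023) give very short proofs of ergodic rates for proximal primal–dual methods. Their inexact result (Theorem 3) assumes a bounded primal–dual domain and is linear in the errors, whereas the bounds of PGB allow an unbounded primal domain and are quadratic in the primal error.

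### 1.1. Contribution

We replace the whole chain from the oracle construction to Lemma 9 of PGB by one computation. The Lagrangian gap is split into three terms, each is bounded in one line, and the sum telescopes. The only tools are the quadratic bounds on a smooth, strongly convex function around its minimizer, the optimality condition of a projection, and the inequalities of Young and Cauchy–Schwarz. The computation also halves the term due to the additive gradient error.

The individual devices are not new. Comparing with the optimal point at the *next* multiplier, and absorbing the resulting cross term by strong convexity, is the argument of Yu and Neely (2018). Telescoping a gap against a free multiplier is standard (Chambolle & Pock, 2016; Lu & Yang, 2023), and the final choices of that multiplier are those of PGB. What we add is that these devices cover both error sources and the clipping at once, with no loss in the constants.

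### 1.2. Structure of the paper

Section 2 recalls the source of the errors. Section 3 contains the complete proof of the main result, and Section 4 applies it to QPs in fixed-point arithmetic. Section 5 concludes.

A prime denotes transposition, and $\mathbb N=\{0,1,\dots\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\Pi_Y$ for the Euclidean projection onto $Y$, and $[\cdot]_+$ for the componentwise positive part. Vector inequalities are componentwise.

## 2. Motivation

With $p$ fractional bits, rounding to nearest and no overflow, sums are exact and each product is off by at most $2^{-(p+1)}$. For $M\in\mathbb R^{k\times l}$, the computed product $\mathtt{fi}(Mx)$ therefore satisfies

$$\|\mathtt{fi}(Mx)-Mx\|\le 2^{-(p+1)}\,l\sqrt k. \tag{1}$$

A DGP step for a QP contains two such products, one to minimize the Lagrangian and one to evaluate the constraints. The next section accordingly allows two bounded, and otherwise arbitrary, errors per step.

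## 3. Inexact dual gradient projection

Let $g(z)=Az-b$ with $0\ne A\in\mathbb R^{m\times n}$, and suppose that the problem

$$\text{minimize } V(z)\quad\text{subject to } g(z)\le 0 \tag{2}$$

is feasible. The cost $V:\mathbb R^n\to\mathbb R$ is $\kappa_V$-strongly convex and has an $L_V$-Lipschitz gradient, so $0<\kappa_V\le L_V$. (In PGB the latter assumption enters in Proposition 8.) Let $z^\star$ be the solution and $V^\star=V(z^\star)$.

Let $\mathcal L(z,y)=V(z)+y'g(z)$, and let $z_y^\star$ minimize $\mathcal L(\cdot,y)$ over $\mathbb R^n$. This function differs from $V$ by an affine term and its gradient vanishes at $z_y^\star$. Hence, for all $z$,

$$\tfrac{\kappa_V}{2}\|z-z_y^\star\|^2\le \mathcal L(z,y)-\mathcal L(z_y^\star,y)\le\tfrac{L_V}{2}\|z-z_y^\star\|^2. \tag{3}$$

As in PGB, we take an optimal multiplier $y^\star\ge0$ with no duality gap, that is,

$$V^\star\le V(z)+g(z)'y^\star\quad\text{for all } z. \tag{4}$$

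**Definition 1.** A point $z$ is *$(\varepsilon_V,\varepsilon_g)$-optimal* if $V(z)-V^\star\le\varepsilon_V$ and $\|[g(z)]_+\|_\infty\le\varepsilon_g$.

### 3.1. The clipped iteration

Fix $\alpha\ge1$ and $d\in\mathbb R^m$ with $d_j\ge\max\{y_j^\star,1\}$ for all $j$, and set

$$Y_\alpha=\{y\mid 0\le y\le\alpha d\},\qquad D=\|d\|,\qquad L=2\|A\|^2/\kappa_V.$$

The box $Y_\alpha$ has diameter $\alpha D$. Given error levels $\epsilon_z,\epsilon_\xi\ge0$, the inexact DGP method is

$$\begin{gathered}
y_{(\nu+1)}=\Pi_{Y_\alpha}\!\left(y_{(\nu)}+\tfrac1L\big(g(z_{(\nu)})+\xi_{(\nu)}\big)\right),\\
\text{where}\quad \|z_{(\nu)}-z^\star_{y_{(\nu)}}\|\le\epsilon_z,\qquad\|\xi_{(\nu)}\|\le\epsilon_\xi .
\end{gathered}\tag{5}$$

Its output is the average $\bar z_{(\nu)}=\frac1{\nu+1}\sum_{i=0}^\nu z_{(i)}$. The errors will enter the bounds only through

$$\delta=\tfrac{L_V+\kappa_V}{2}\,\epsilon_z^2+\alpha D\epsilon_\xi .$$

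### 3.2. Primal convergence rates

**Lemma 2.** *Let the iterates satisfy (5) with $y_{(0)}\in Y_\alpha$. Then, for all $y\in Y_\alpha$ and $\nu\in\mathbb N$,*

$$\mathcal L(\bar z_{(\nu)},y)-V^\star\le\frac{L\|y-y_{(0)}\|^2}{2(\nu+1)}+\delta. \tag{6}$$

**Proof.** Fix $i$ and write $z=z_{(i)}$, $u=z^\star_{y_{(i)}}$ and $w=y_{(i+1)}-y_{(i)}$. Since $\mathcal L$ is affine in the multiplier,

$$\mathcal L(z,y)-\mathcal L(z^\star,y_{(i+1)})
=\big[\mathcal L(z,y_{(i)})-\mathcal L(z^\star,y_{(i)})\big]+w'A(z-z^\star)+g(z)'(y-y_{(i+1)}). \tag{7}$$

The three terms on the right satisfy

$$\mathcal L(z,y_{(i)})-\mathcal L(z^\star,y_{(i)})\le\tfrac{L_V}{2}\epsilon_z^2-\tfrac{\kappa_V}{2}\|u-z^\star\|^2, \tag{8a}$$

$$w'A(z-z^\star)\le\tfrac{\kappa_V}{2}\epsilon_z^2+\tfrac{\kappa_V}{2}\|u-z^\star\|^2+\tfrac L2\|w\|^2, \tag{8b}$$

$$g(z)'(y-y_{(i+1)})\le Lw'(y-y_{(i+1)})+\alpha D\epsilon_\xi. \tag{8c}$$

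Indeed, (8a) is the upper bound in (3) at $z$ minus the lower bound at $z^\star$. For (8b), add Young's inequality $w'Ax\le\frac{\kappa_V}2\|x\|^2+\frac L4\|w\|^2$ for $x=z-u$ and for $x=u-z^\star$. For (8c), use the optimality condition of the projection, $(g(z)+\xi_{(i)}-Lw)'(y-y_{(i+1)})\le0$, together with $\|y-y_{(i+1)}\|\le\alpha D$.

Now add (8a)–(8c). The terms in $\|u-z^\star\|^2$ cancel, and those in $w$ form a difference of squares because $y-y_{(i)}=(y-y_{(i+1)})+w$. Also $\mathcal L(z^\star,y_{(i+1)})\le V^\star$, since $y_{(i+1)}\ge0$ and $g(z^\star)\le0$. Thus

$$\mathcal L(z_{(i)},y)-V^\star\le\tfrac L2\|y-y_{(i)}\|^2-\tfrac L2\|y-y_{(i+1)}\|^2+\delta .$$

Averaging over $i=0,\dots,\nu$ and using the convexity of $\mathcal L(\cdot,y)$ gives (6). □

**Theorem 3** (*Primal Infeasibility and Suboptimality*). *Under the assumptions of this section, let the iterates satisfy (5) with $y_{(0)}\in Y_\alpha$. Then, for all $\nu\in\mathbb N$,*

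$$V(\bar z_{(\nu)})-V^\star\le\frac{L\|y_{(0)}\|^2}{2(\nu+1)}+\delta. \tag{9}$$

*If $\alpha>1$, then also*

$$\|[g(\bar z_{(\nu)})]_+\|_1\le B_\nu\qquad\text{and}\qquad V(\bar z_{(\nu)})-V^\star\ge-B_\nu, \tag{10}$$

*where*

$$B_\nu=\frac1{\alpha-1}\left(\frac{L\alpha^2D^2}{2(\nu+1)}+\delta\right).$$

**Proof.** Inequality (9) is (6) at $y=0$. Next let $s=d'[g(\bar z_{(\nu)})]_+$. In (6) take $y_j=\alpha d_j$ if $g_j(\bar z_{(\nu)})>0$, and $y_j=0$ otherwise. Since $\|y-y_{(0)}\|\le\alpha D$, this gives

$$V(\bar z_{(\nu)})-V^\star+\alpha s\le(\alpha-1)B_\nu .$$

By (4) and $0\le y^\star\le d$, we have $V^\star-V(\bar z_{(\nu)})\le s$. Adding the two inequalities yields $s\le B_\nu$. Both parts of (10) follow, the first because every $d_j\ge1$. □

**Remark 4.** Theorem 3 contains Theorems 10 and 11 of PGB. With $\delta_\alpha=L_V\epsilon_z^2+2\alpha D\epsilon_\xi$, those theorems assert

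$$\|[g(\bar z_{(\nu)})]_+\|_\infty\le \tilde B_\nu:=\frac{\alpha^2}{\alpha-1}\,\frac{LD^2}{2(\nu+1)}+\frac{\delta_\alpha}{\alpha-1},$$

$$-D\tilde B_\nu\le V(\bar z_{(\nu)})-V^\star\le\frac{L\,(\|y^\star\|^2+\|y_{(0)}\|^2)}{2(\nu+1)}+\delta_\alpha,$$

with $\alpha>1$ wherever $\tilde B_\nu$ occurs. These follow from (9) and (10) because $\delta\le\delta_\alpha$, $D\ge1$ and $\|\cdot\|_\infty\le\|\cdot\|_1$. Their Corollary 12 follows from (9) with $y_{(0)}=0$. The strengthening to the $1$-norm is already implicit in their Eq. (39).

**Remark 5.** A two-sided oracle pays for $\xi_{(i)}$ in each of its two inequalities, while (8c) pays once. This accounts for the halved coefficient of $\epsilon_\xi$, which cannot be lowered further when $\alpha=1$. To see this, take $V(z)=z^2/2$ and $g(z)=1-z$, so that $z_y^\star=y$ and $y^\star=1$, and let $\alpha=d=1$. The constant sequences $y_{(\nu)}=1$, $z_{(\nu)}=1+\epsilon$, $\xi_{(\nu)}=\epsilon$ satisfy (5) with $\epsilon_z=\epsilon_\xi=\epsilon$. They give $V(\bar z_{(\nu)})-V^\star=\epsilon+\epsilon^2/2$ for all $\nu$, which agrees with $\delta=\epsilon+\epsilon^2$ to first order.

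### 3.3. Number of iterations

**Corollary 6.** *In Theorem 3, let $y_{(0)}=0$, $\alpha>1$, $\delta\le\varepsilon_V$ and $\delta<(\alpha-1)\varepsilon_g$. Then $\bar z_{(\nu)}$ is $(\varepsilon_V,\varepsilon_g)$-optimal whenever*

$$\nu+1\ge\frac{L\alpha^2D^2}{2\big((\alpha-1)\varepsilon_g-\delta\big)}. \tag{11}$$

**Proof.** By (9), $V(\bar z_{(\nu)})-V^\star\le\delta\le\varepsilon_V$. Condition (11) is equivalent to $B_\nu\le\varepsilon_g$. □

This recovers Theorem 13 of PGB. Its hypotheses amount to $\varepsilon_g>2D\epsilon_\xi>0$ and $\underline\alpha<\overline\alpha$, where

$$\underline\alpha=\frac{\varepsilon_g+L_V\epsilon_z^2}{\varepsilon_g-2D\epsilon_\xi}>1,\qquad \overline\alpha=\frac{\varepsilon_V-L_V\epsilon_z^2}{2D\epsilon_\xi}.$$

The conditions $\delta_\alpha<(\alpha-1)\varepsilon_g$ and $\delta_\alpha\le\varepsilon_V$ say exactly that $\underline\alpha<\alpha\le\overline\alpha$. Corollary 6 therefore applies to their choice $\alpha^\star=\min\{2\underline\alpha,\overline\alpha\}$. Their iteration bound is (11) with $\delta$ enlarged to $\delta_\alpha$.

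## 4. Fixed-point DGP for QPs

### 4.1. Fixed-point implementation

Let $V(z)=\frac12z'Qz+q'z$ with $Q$ symmetric positive definite. Then $z_y^\star=Ey+e$, where $E=-Q^{-1}A'$ and $e=-Q^{-1}q$. After scaling the problem so that $L=1$, the hardware executes

$$z_{(\nu)}=\mathtt{fi}(Ey_{(\nu)})+e,\qquad
y_{(\nu+1)}=\Pi_{Y_\alpha}\big(y_{(\nu)}+\mathtt{fi}(Az_{(\nu)})-b\big). \tag{12}$$

We use the error model of PGB, in which only the two matrix–vector products are rounded. Thus the stored data and the average $\bar z_{(\nu)}$ are treated as exact, and there are enough integer bits to exclude overflow. By (1), iteration (12) is an instance of (5) with

$$\epsilon_z=2^{-(p+1)}m\sqrt n,\qquad\epsilon_\xi=2^{-(p+1)}n\sqrt m=\sqrt{n/m}\;\epsilon_z. \tag{13}$$

### 4.2. Number of fractional bits

The rule in Corollary 14 of PGB now follows.

**Corollary 7.** *In the above model, let $y_{(0)}=0$, $\alpha=2$ and $\varepsilon=\min\{\varepsilon_V,\varepsilon_g\}>0$. If*

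$$p\ge\log_2\frac{m\sqrt n}{\sqrt{\frac{\varepsilon}{L_V}+\frac nm\left(\frac{2D}{L_V}\right)^2}-\sqrt{\frac nm}\,\frac{2D}{L_V}}-1, \tag{14}$$

*then $\delta<\varepsilon$, and the average $\bar z_{(\nu)}$ generated by (12) is $(\varepsilon_V,\varepsilon_g)$-optimal whenever $\nu+1\ge2D^2/(\varepsilon_g-\delta)$.*

**Proof.** The denominator in (14) is the positive root $t$ of $L_Vt^2+4D\sqrt{n/m}\,t=\varepsilon$. By (13), condition (14) says that $\epsilon_z\le t$. Hence $\delta<L_V\epsilon_z^2+4D\epsilon_\xi\le\varepsilon$, and Corollary 6 applies. □

## 5. Conclusions

For smooth, strongly convex costs and linear inequality constraints, the primal guarantees of clipped, inexact DGP follow from identity (7) and the three estimates (8). No convergence analysis of the dual problem is needed, and the resulting constants are at least as good as those obtained through an inexact oracle.
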